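\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On Relaxation Times and KPZ Exponents for Queues that Scatter Their Own Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{assumption}{\sc Assumption}
\newtheorem{proposition}{\sc Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\maketitle

\begin{abstract}
We consider a single server FIFO queue with $n$ users, each of whom returns exactly $T$ time units after completing service. With exponential service this is Erlang's loss system with constant holding times, and its equilibrium is the randomly scattered traffic of \cite{GH}. We determine how long that equilibrium takes to form. The system is observed at departure epochs, and the spare capacity in a round of $n$ services is written as $a\sqrt n$ standard deviations of a service time. For exponential service, and $a$ between a large constant and any fixed multiple of $\sqrt n$, both the mixing time and the inverse rate of exponential convergence are of order $a^3$ rounds. At a fixed server load below one this is $n^{3/2}$ rounds, the Kardar--Parisi--Zhang (KPZ) time scale. For exponential service we also compute all long-run cumulants of the departure epochs. The mixing time remains of order $a^3$ for every non-degenerate service distribution with a finite $p$th moment, $p\ge2$, provided that $n$ and $a$ are large and $a=O(n^{(p-2)/(6p+6)})$.
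\end{abstract}

\section{Introduction}

Many facilities serve a fixed population whose members come back on a timer. A sensor uploads its data, receives an acknowledgement and sleeps for a set time. A machine is overhauled and then runs for a set time before its next overhaul. Suppose that $n$ such users share one server, and that each returns exactly $T$ time units after its service ends. No user randomizes. Even so, the random service times gradually displace the users' phases. If service is exponential, the users who are away from the server end up with independent uniform return times. This is the randomly scattered (RS) traffic studied by Glynn and Honnappa \cite{GH}.

Those authors propose RS traffic both as a model and as a way for a distributed population to spread its load. They close with a multi-period version, building on Hajek \cite{Ha}, in which the scattering is imposed from outside. We ask how long it takes when the queue must do the scattering itself. Call $n$ consecutive services a \emph{round}. For exponential service at a fixed server load below one, the answer is of order $n^{3/2}$ rounds; see Theorems \ref{thm:mix} and \ref{thm:gap}. A population that starts in synchrony is still at distance of order $n^2/L$ from even spacing after $L$ rounds, for $n\ll L\ll n^{3/2}$; see Theorem \ref{thm:disp}. The variance of the departure epochs grows by only $n^{-1/2}$ per round, in order of magnitude; see Corollary \ref{cor:var}. These are the exponents of the KPZ class of random growth models, here produced by a single queue.

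With exponential service the model is the $M/D/n/n$ loss system, and a server load below one corresponds to an overloaded group of lines. The stationary number of busy lines is insensitive to the holding time distribution \cite{Se}. Our results show how badly insensitivity fails for the relaxation time, since exponential holding times give convergence within $O(\log n)$ mean holding times \cite{FRT}. Liu and Whitt \cite{LW} found long-lived, nearly periodic behavior in a related overloaded system with constant service times.

The closest mathematical precedents concern the totally asymmetric exclusion process on a ring. Its dynamic exponent, diffusion constant and cumulants were calculated in \cite{GS,DEM,DL}, and its fluctuations on the relaxation scale in \cite{BL}. Schmid and Sly \cite{SS} proved that its mixing time has exponent $3/2$, using periodic last passage percolation with exponential weights and estimates from integrable probability. Our queue is also a last passage model on a cylinder, but it is not covered by their theorem. Its cylinder would correspond to a ring with a single particle, and the non-trivial behavior comes from the reward $T$ attached to one kind of step.

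Our proofs need no random matrix estimates, and they extend to general service distributions in heavy traffic. The range covered includes the regime of \cite{GH}, in which the spare capacity is of order $\sqrt n$, when the constant is large. Several ingredients are adapted from elsewhere. Section \ref{sec:cum} follows the Bethe ansatz computation of \cite{DL}, with a determinant of the kind used in \cite{Wa}, and Section \ref{sec:gap} selects roots in the manner of \cite{GS}. The martingale of Section \ref{sec:fluct} is a zero-temperature analogue of one used for the KPZ equation in \cite{DGK}. Comparing stationary solutions with different parameters is the method of \cite{BCS}. The use of the van den Berg--Kesten inequality against disjoint optimal paths appears in \cite{BHS}, and loss of memory through rank-one matrices in \cite{Mai}. The passage to general service by strong approximation follows \cite{GW,BM}.

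Section \ref{sec:eq} describes the model and its equilibrium. Sections \ref{sec:cum} and \ref{sec:fluct} treat the fluctuations under exponential service. Sections \ref{sec:disp} and \ref{sec:mix} establish the dispersal rate and the mixing time, and Section \ref{sec:gap} constructs a slowly decaying eigenfunction. We do not settle the case of general service at a fixed load.

\section{RS Traffic as an Equilibrium}\label{sec:eq}

Let $n\ge2$, and let $V_1,V_2,\ldots$ be i.i.d.\ non-negative service times with mean $1$ and variance $\sigma^2\in(0,\infty)$. The first $n$ arrival epochs are $A_i=r_i$, where
\[
r\in\mathcal S:=\{r\in\mathbb R^n: 0\le r_1\le\cdots\le r_n\le T\}.
\]
The departure epochs and the later arrival epochs are given by $D_0=0$ and
\[
D_k=\max(D_{k-1},A_k)+V_k,\qquad A_{k+n}=D_k+T,\qquad k\ge1 .
\]
The state at the $k$th departure is the vector of times until the users return,
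\[
R_k=\big((A_{k+i}-D_k)^+\big)_{1\le i\le n}.
\]
This is a Feller chain on the compact set $\mathcal S$, so it has a stationary law. We measure the distance of a state from even spacing by $\Delta(r)=\max_i|r_i-iT/n|$, and we put
\[
\delta=\frac{T-n+1}{\sigma},\qquad a=\frac{\delta}{\sqrt n},\qquad N_*=na^3=\frac{\delta^3}{\sqrt n}.
\]
If the load $n/T$ is fixed and less than one, $a$ is of order $\sqrt n$.

Fix $K\ge1$. All estimates below assume that
\begin{equation}\label{eq:range}
a_0\le a\le K\sqrt n .
\end{equation}
The positive constants $a_0,c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K$, and on $\varepsilon$ where an $\varepsilon$ is present. We take $a_0$ large, which forces $n$ to be large. We write $\|\cdot\|_4$ for the $L^4$ norm.

\begin{proposition}\label{prop:eq}
Suppose that service is exponential. Let $Q$ satisfy
\[
\PP(Q=q)\propto \frac{T^{n-1-q}}{(n-1-q)!},\qquad 0\le q\le n-1 .
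\]
Set $r_1=\cdots=r_Q=0$ and $r_n=T$, and let the remaining coordinates be the order statistics of independent uniform points in $[0,T]$. The law $\pi$ of $r$ is stationary. Under \eqref{eq:range}, $\|\Delta(r)\|_4\le C\sqrt n$.
\end{proposition}

\begin{proof}
The first assertion is classical. Generate potential service completions by a unit rate Poisson process. A point produces a departure exactly when fewer than $n$ users are away, and each departure starts an absence of length $T$. The absent users are therefore the busy lines of an $M/D/n/n$ system. In its steady state their number is truncated Poisson and their residual times are independent and uniform \cite{Se}. Poisson arrivals see this law, so $\pi$ is the law just after an admission.

The ratio $\PP(Q=q+1)/\PP(Q=q)$ is at most $(n-1)/T$. Hence $Q$ is stochastically smaller than a geometric variable with mean $(n-1)/\delta\le\sqrt n$. Also, $|nr_i/T-i|$ is at most $Q+1$ plus the unnormalized Kolmogorov--Smirnov statistic of the uniform points. The latter exceeds $x\sqrt n$ with probability at most $Ce^{-2x^2}$ \cite{DKW}. Since $T\le(K+1)n$, the moment bound follows.
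\end{proof}

\section{Computing the Cumulants of the Departure Epochs}\label{sec:cum}

Service is exponential throughout this section. Put
\[
\varphi(z)=\frac{e^{Tz}}{1-z},\qquad f(z)=\frac{z^n}{\varphi(z)}=z^n(1-z)e^{-Tz}.
\]

\begin{lemma}\label{lem:bethe}
Let $z_1,\ldots,z_n$ be distinct complex roots of $f(z)=B\ne0$, and suppose that $\theta=\sum_jz_j$ has real part less than $1$. Define
\[
\Phi(y)=\det\big[z_j^{\,n-i}e^{z_jy_i}\big]_{i,j=1}^n,\qquad \mu=(-1)^{n-1}B^{-1}\prod_jz_j .
\]
Then $\mu^n=\prod_j\varphi(z_j)$, and $E_r[e^{\theta D_k}\Phi(R_k)]=\mu^k\Phi(r)$ for all $r\in\mathcal S$ and $k\ge0$.
\end{lemma}

\begin{proof}
The first identity follows from $z_j^n=B\varphi(z_j)$. Adding $t$ to every coordinate multiplies $\Phi$ by $e^{\theta t}$, so $e^{\theta D_k}\Phi(R_k)=\Phi(y)$ with $y_i=A_{k+i}\vee D_k$. One service replaces $y$ by
\[
y(s)=(y_2\vee s,\ldots,y_n\vee s,s+T),\qquad s=y_1+V_{k+1}.
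\]
Let $\Psi(s)=\Phi(s,y_2\vee s,\ldots,y_n\vee s)$. Differentiating row $i\ge2$ of the determinant reproduces row $i-1$ whenever the two coordinates agree. Hence only the first row contributes to $\Psi'$, and $\Psi-\Psi'$ is the same determinant with first row
\[
z_j^{n-1}(1-z_j)e^{z_js}=Bz_j^{-1}e^{z_j(s+T)} .
\]
Multiply column $j$ by $z_j$ and move the first row to the bottom. This gives $\Phi(y(s))=\mu(\Psi(s)-\Psi'(s))$ for all but finitely many $s$. For large $s$, $\Psi(s)$ is a multiple of $e^{\theta s}$. Therefore
\[
\int_{y_1}^\infty e^{-(s-y_1)}\Phi(y(s))\,ds=\mu\Psi(y_1)=\mu\Phi(y),
\]
and the result follows by iteration.
\end{proof}

Let $\alpha_\ell$ and $\beta_\ell$ be the coefficients of $z^{\ell n}$ and $z^{\ell n-1}$, respectively, in $\varphi(z)^\ell$.

\begin{theorem}\label{thm:cum}
Suppose that service is exponential, $n\ge2$ and $T>0$. For any initial distribution and all $\theta$ near $0$, the limit $\Lambda(\theta)=\lim_kk^{-1}\log Ee^{\theta D_k}$ exists and is given parametrically by
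\[
\theta=\sum_{\ell\ge1}\frac{\beta_\ell}{\ell}B^\ell,\qquad \Lambda=\sum_{\ell\ge1}\frac{\alpha_\ell}{\ell}B^\ell .
\]
Furthermore, $(D_k-\gamma k)/\sqrt k$ converges in distribution, and with all moments, to a centered normal variable with variance $v$, where
\[
\gamma=\alpha_1/\beta_1,\qquad v=(\alpha_2-\gamma\beta_2)/\beta_1^2 .
\]
\end{theorem}

\begin{proof}
For small real $B\ne0$, the equation $z^n=B\varphi(z)$ has exactly $n$ roots near $0$. They are simple and closed under conjugation. If $\psi$ is analytic near $0$ and $\psi(0)=0$, the residue theorem and an integration by parts give
\begin{equation}\label{eq:lagr}
\sum_j\psi(z_j)=-\frac1{2\pi\mathrm i}\oint\psi'(z)\log\Big(1-\frac B{f(z)}\Big)dz
=\sum_{\ell\ge1}\frac{B^\ell}{\ell}\,[z^{\ell n-1}]\,\psi'\varphi^\ell .
\end{equation}
The choices $\psi(z)=z$ and $\psi=n^{-1}\log\varphi$ produce the two series.

Divide $\Phi$ by the Vandermonde determinant $\det[z_j^{n-i}]$. The quotient is real. By taking divided differences of the columns, we see that as $B\to0$ it tends to the determinant of the first $n$ Taylor coefficients of the functions $z^{n-i}e^{zy_i}$, uniformly on $\mathcal S$. That matrix is triangular with unit diagonal, so the limit is $1$. Lemma \ref{lem:bethe} now shows that $\mu>0$, that $\log\mu$ is the second series, and that $\mu^{-k}Ee^{\theta D_k}\to1$ as $B\to0$, uniformly in $k$.

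Since $\beta_1>0$, every small $\theta$ is attained, and so $\Lambda=\log\mu$. We have $\Lambda'(0)=\gamma$ and $\Lambda''(0)=v$. Taking $\theta=t/\sqrt k$ proves convergence of the moment generating functions.
\end{proof}

Set $g(\delta)=\delta/n+1/\delta$.

\begin{corollary}\label{cor:var}
For exponential service, under \eqref{eq:range},
\[
\gamma-1=g(\delta)+O\Big(\frac{\sqrt n}{N_*}\Big),\qquad
v=\frac{\sqrt\pi}{2}\Big(\frac Tn\Big)^3a^{-3}\big(1+O(a^{-2})\big).
\]
\end{corollary}

\begin{proof}
Let $Z(m,t)=\sum_{i\le m}t^i/i!$. Let $Q$ have probabilities $p_q=t^{m-q}/((m-q)!\,Z(m,t))$ for $0\le q\le m$, and let $u_j$ be the ratio of its $j$th factorial moment to its $(j-1)$st. Sum the identity $tp_{q+1}=(m-q)p_q$ against $1$, and against $(q+1)q\cdots(q-j+2)$. This yields
\begin{equation}\label{eq:cf}
Z(m,t)=\frac{t^{m+1}}{m!\,(t-m+u_1)},\qquad u_j=\frac{j(m-j+1)}{t-m+2j+u_{j+1}} .
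\end{equation}
Write $u_j$ for the case $(m,t)=(n-1,T)$, where $t-m=\delta$. Write $u_j^*$ for the case $(2n,2T)$, where $t-m=2\delta-2$. Each of $n/\delta^2$, $1/\delta$ and $1/n$ is $O(a^{-2})$. So, for $j\le3$, both $u_j$ and $u_j^*$ equal $(jn/\delta)(1+O(a^{-2}))$.

Now $\alpha_1=Z(n,T)$ and $\beta_1=Z(n-1,T)$, whence $\gamma-1=(\delta+u_1)/n$. This gives the first claim, because $1/(\delta a^2)=\sqrt n/N_*$.

Similarly, $\alpha_2-\beta_2=Z(2n,2T)$ and $\beta_2=u_1^*Z(2n,2T)$, with $u_1^*=n/(\delta+u_2^*/2)$. Thus
\[
v=\frac{Z(2n,2T)}{Z(n-1,T)^2}\cdot\frac{u_2^*/2-u_1}{\delta+u_2^*/2}.
\]
One more use of \eqref{eq:cf} gives
\[
\frac{u_2^*}2-u_1=\frac{\delta/2+n+(n-\frac12)u_2-(n-1)u_3^*/2}{(\delta+1+u_3^*/2)(\delta+2+u_2)}
=\frac{(n+\delta)^2}{2\delta^3}\big(1+O(a^{-2})\big).
\]
By \eqref{eq:cf} and Stirling's formula, the first factor in $v$ is $\sqrt\pi\,T\delta n^{-3/2}(1+O(a^{-2}))$. Since $n+\delta=T+1$, the second claim follows.
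\end{proof}

In particular $vN_*\asymp n$. It takes $N_*$ services for the diffusive fluctuation of the departure epochs to reach the size $\sqrt n$ of the fluctuations within one round.

\section{Fluctuations in Steady State}\label{sec:fluct}

For any service distribution, put $\xi_k=(V_k-1)/\sigma$ and $h(k)=(D_k-k)/\sigma$. Then
\begin{equation}\label{eq:rec}
h(k)=\xi_k+\max\{h(k-1),\,h(k-n)+\delta\}
\end{equation}
for $k>n$, while $h(k)\ge\xi_k+h(k-1)$ for $1\le k\le n$.

A \emph{path} $\omega$ is a finite increasing sequence of integers with steps of size $1$ or $n$. The steps of size $n$ are its \emph{jumps}. Let $j(\omega)$ be their number, and let $|\omega|$ be the last vertex minus the first. Define
\[
w_\delta(\omega)=\delta j(\omega)+\sum_k\xi_k-g(\delta)|\omega|,
\]
where the sum runs over all vertices but the first. Let $G(i,k)$ be the maximum of $w_\delta$ over paths from $i$ to $k$. Write $I_m=\{m+1,\ldots,m+n\}$ and $\bar h(k)=h(k)-g(\delta)k$. No path can step over $I_m$, so \eqref{eq:rec} gives
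\begin{equation}\label{eq:lpp}
\bar h(k)=\max_{i\in I_m}\{\bar h(i)+G(i,k)\},\qquad m\ge0,\quad k>m+n .
\end{equation}

For the rest of this section service is exponential. Extend the stationary sequence $(R_k,V_k)$ to $k\in\mathbb Z$. This gives a solution $H$ of \eqref{eq:rec} on $\mathbb Z$, with $H(0)=0$ and stationary increments of mean $\gamma-1$. The same construction for the reversed service sequence gives a solution of
\begin{equation}\label{eq:back}
F(k)=\xi_k+\max\{F(k+1),\,F(k+n)+\delta\},\qquad k\in\mathbb Z .
\end{equation}
Take the two constructions to be conditionally independent given the service times. Let $\mathcal F_k$ be generated by $(R_i,V_i)$ for $i\le k$, and $\mathcal G_k$ by $(V_i,F(i)-F(i+1))$ for $i\ge k$. Then $\mathcal F_{k-1}$, $V_k$ and $\mathcal G_{k+1}$ are independent.

Theorem \ref{thm:cum} concerns $k\to\infty$ with $n$ fixed. The next lemma is uniform in both variables.

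\begin{lemma}\label{lem:fluct}
For exponential service, under \eqref{eq:range}, and for all $N\ge1$,
\[
\Big|\sqrt{\Var H(N)}-\sqrt{vN}\Big|\le C\sqrt n,\qquad
\Big\|\max_{0\le k\le N}|H(k)-(\gamma-1)k|\Big\|_4\le C\sqrt{n+vN}.
\]
\end{lemma}

\begin{proof}
For $1\le i\le n$ and $r=R_k$ we have $D_{k+i}-D_k=\max_{l\le i}(r_l+V_{k+l}+\cdots+V_{k+i})$. Since $T\ge n$, this differs from $iT/n$ by at most $\Delta(r)+1+2\max_{l\le n}|\xi_{k+1}+\cdots+\xi_{k+l}|$. Proposition \ref{prop:eq} and Doob's inequality give
\begin{equation}\label{eq:rough}
\Big\|\max_{0\le i\le n}|H(k+i)-H(k)-i\delta/n|\Big\|_4\le C\sqrt n .
\end{equation}
The mirror image of this bound holds for $F$.

Give each step $i\to i'$ the value $H(i)+F(i')$, plus $\delta$ if it is a jump. By \eqref{eq:rec} and \eqref{eq:back}, the best step into $k$ and the best step out of $k$ both have value $H(k)+F(k)-\xi_k$. So the largest value among the steps with $i\le k<i'$ does not depend on $k$. This value is $H(k)+F(k+1)+U_k$, where
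\[
U_k=\max_{k-n<i\le k}\big(H(i)-H(k)+\delta+F(i+n)-F(k+1)\big)^+ .
\]
By \eqref{eq:rough}, $\|U_k\|_4\le C\sqrt n$. Now replace $F(i+n)-F(k+1)$ by $-(i+n-k-1)\delta/n$. This turns $U_k$ into an $\mathcal F_k$-measurable variable, with an error bounded by a $\mathcal G_{k+1}$-measurable variable of norm $O(\sqrt n)$. Hence $\Var(U_k\mid\mathcal F_k)\le Cn$ almost surely.

Put $\chi_k=E[U_k\mid\mathcal F_k]$ and $M_k=H(k)-(\gamma-1)k+\chi_k-\chi_0$. The invariance just noted shows that, for $0\le k\le N$,
\begin{equation}\label{eq:mart}
M_N-M_k=E\big[U_k-\chi_k+F(k+1)-F(N+1)-(\gamma-1)(N-k)\,\big|\,\mathcal F_N\big].
\end{equation}
The increment of $F$ is independent of $\mathcal F_k$. Thus $M$ is a martingale with stationary increments, whose variance is $v$ by Theorem \ref{thm:cum}. As $\|\chi_k\|_4\le C\sqrt n$, the first claim follows.

Apply the first claim to $F$ in \eqref{eq:mart}. We obtain the almost sure bound $E[(M_N-M_k)^2\mid\mathcal F_k]\le C(n+vN)$. The predictable quadratic variation therefore satisfies
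\[
E\langle M\rangle_N^2\le2E\sum_{k=1}^N\big(\langle M\rangle_k-\langle M\rangle_{k-1}\big)\big(\langle M\rangle_N-\langle M\rangle_{k-1}\big)\le C(n+vN)^2 .
\]
Given $\mathcal F_{k-1}$ and $\mathcal G_{k+1}$, the variable $H(k)-H(k-1)+U_k$ is a $1$-Lipschitz function of $V_k$. So $|M_k-M_{k-1}|\le V_k+1$, and
\[
E\max_{k\le N}|M_k-M_{k-1}|^4\le C\sqrt N\le C(n+vN)^2,
\]
where we used $v\ge cn^{-3/2}$. Burkholder's inequality \cite[Theorem 2.11]{HH} bounds $E\max_{k\le N}M_k^4$ by a constant times the sum of these two expectations. Thus $\|\max_{k\le N}|M_k|\|_4\le C\sqrt{n+vN}$.

It remains to pass from $M$ to $H$. Put $\hat H(k)=H(k)-(\gamma-1)k$, and note that $n(\gamma-1)=\delta+O(\sqrt n)$. Since $\chi_k\ge0$, we have $\hat H(k)\le M_k+\chi_0$, which bounds $\max_k\hat H(k)$ from above. The mirror image of this bound, for $\hat F(k)=F(k)+(\gamma-1)k$, is
\begin{equation}\label{eq:oneside}
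\Big\|\max_{0\le k\le N}\big(\hat F(k)-\hat F(N)\big)\Big\|_4\le C\sqrt{n+vN}.
\end{equation}
For the lower bound we use the reversibility of the stationary loss system. In the $M/D/n/n$ system, time reversal exchanges the age and the residual time of each call and preserves the stationary law of the process \cite[Section 3.3]{Ke}. Its completion epochs are its admission epochs shifted by $T$. So the stationary point process of admissions is invariant in law under reflection, and so is its sequence of intervals $D_k-D_{k-1}$. Consequently $(\hat H(N)-\hat H(N-k))_{0\le k\le N}$ has the same law as $(\hat H(k))_{0\le k\le N}$, and $\max_k(\hat H(N)-\hat H(k))$ obeys the bound \eqref{eq:oneside} as well. Together with $\|\hat H(N)\|_4\le C\sqrt{n+vN}$, this bounds $\min_k\hat H(k)$ from below.
\end{proof}

\section{Dispersal of a Synchronized Population}\label{sec:disp}

We now admit general service times. We consider a sequence of systems in which $T$ depends on $n$ and the service distribution is fixed.

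\begin{assumption}\label{as}
Condition \eqref{eq:range} holds, and either
\begin{enumerate}
\item[(i)] service is exponential, or
\item[(ii)] $EV_1^p<\infty$ for some $p\ge2$, and $a=O(n^{(p-2)/(6p+6)})$.
\end{enumerate}
\end{assumption}

The implied constant in (ii) is arbitrary. The meaning of ``large $n$'' may depend on it and on the service distribution, but $a_0$, $c$ and $C$ do not.

\begin{lemma}\label{lem:kmt}
Under Assumption \ref{as}, for each fixed $J\ge1$, the system can be coupled with an exponential system having the same $n$ and $\delta$ so that, with probability tending to one, the two weights of every path in $[1,JN_*]$ differ by at most $\sqrt n$.
\end{lemma}

\begin{proof}
Only case (ii) needs proof. The first $N$ partial sums of standardized i.i.d.\ variables with a finite $p$th moment can be coupled with Brownian motion with maximal error $o(N^{1/p})$ in probability. This is Donsker's theorem for $p=2$, and is proved in \cite{Maj,KMT} for $p>2$. Couple both sequences with the same Brownian motion. A path has at most $Ja^3+1$ runs of consecutive vertices. Its weight therefore changes by $o(a^3(na^3)^{1/p})=o(\sqrt n)$ in probability, uniformly over paths.
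\end{proof}

\begin{lemma}\label{lem:cross}
If two paths from $I_0$ to $I_N$ have no common vertex, their numbers of jumps differ by at most $2$.
\end{lemma}

\begin{proof}
Let $m\to m+n$ be a jump of the first path that neither starts in $I_0$ nor ends in $I_N$. This excludes at most two jumps. The second path must step over $m+n$, so it has a jump that starts in $(m,m+n)$. These intervals are disjoint. Now exchange the roles of the two paths.
\end{proof}

\begin{proposition}\label{prop:G}
Let $\varepsilon>0$ and let Assumption \ref{as} hold. For large $n$ and each integer $N\in[C\delta^2,N_*]$, the following hold with probability at least $1-\varepsilon$, simultaneously for all $i\in I_0$ and $k\in I_N$:
\begin{enumerate}
\item[(a)] $-C\delta^3/N\le G(i,k)\le C\sqrt n$;
\item[(b)] $\max_{l\in I_N}G(i,l)\ge-C\sqrt n$;
\item[(c)] $G(i,k)\le C\sqrt n-2^{-10}\delta^3/N$ if $g'(\delta)(k-i)$ is at distance at least $1/8$ from $\mathbb Z$.
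\end{enumerate}
\end{proposition}

\begin{proof}
Since $\delta^3/N\ge\sqrt n$, Lemma \ref{lem:kmt} reduces the proof to exponential service. We vary $\delta$ while keeping the service times fixed. Put $x(\omega)=j(\omega)-g'(\delta)|\omega|$. For $|t|\le\delta/2$,
\[
w_{\delta+t}(\omega)=w_\delta(\omega)+tx(\omega)-\lambda(t)|\omega|,\qquad
\lambda(t)=\frac{t^2}{\delta^2(\delta+t)}\in\Big[\frac{t^2}{2\delta^3},\frac{2t^2}{\delta^3}\Big].
\]

Fix seven such values of $t$, and construct $H$ and $F$ for each parameter $\delta+t$. Apply Lemma \ref{lem:fluct} and Corollary \ref{cor:var}, with $2K$ in place of $K$. With probability at least $1-\varepsilon$, all increments of $H$ and of $-F$ within $[1,N+n]$ are within $C\sqrt n$ of $g(\delta+t)$ times the length of the interval, and $|\xi_k|\le C\sqrt n$ there. We work on this event. By \eqref{eq:rec}, there is a constant $C_1$, independent of the seven values, such that
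\begin{equation}\label{eq:up}
w_{\delta+t}(\omega)\le C_1\sqrt n\quad\text{for every path in }[1,N+n].
\end{equation}
Call a path \emph{$t$-tight} if each of its subpaths $\omega$ satisfies
\begin{equation}\label{eq:tight}
w_{\delta+t}(\omega)\ge-C_1\sqrt n .
\end{equation}
Following the maximizer in \eqref{eq:rec} backward gives a $t$-tight path from $I_0$ to any prescribed $k\in I_N$. Following the maximizer in \eqref{eq:back} forward gives one from any prescribed $i\in I_0$ to $I_N$.

We use $t\in\{0,\pm\eta_0,\pm\eta,\pm2\eta\}$, where
\[
\eta_0=\frac{\delta^3}{64N},\qquad \eta=\frac{C_2\delta^3}{N},\qquad C_2=\max(12,4C_1).
\]
These values are admissible when $N\ge4C_2\delta^2$, and then $N\ge2n$ also. The choice $t=0$ proves (b) and the upper bound in (a). In (c), every path from $i$ to $k$ has $|x(\omega)|\ge1/8$, because $j(\omega)$ is an integer. Apply \eqref{eq:up} with $t=\pm\eta_0$ of the same sign as $x(\omega)$. Since $|\omega|\le2N$,
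\[
w_\delta(\omega)\le C_1\sqrt n-\eta_0/8+4\eta_0^2N/\delta^3=C_1\sqrt n-2^{-10}\delta^3/N .
\]

For the lower bound in (a), let $\omega$ be a subpath of a $t$-tight path, where $t=\pm\eta$. Subtract \eqref{eq:up} at $0$ from \eqref{eq:tight}, and subtract \eqref{eq:up} at $2t$ from twice \eqref{eq:tight}. This gives
\begin{equation}\label{eq:two}
tx(\omega)\ge\frac{\eta^2|\omega|}{2\delta^3}-2C_1\sqrt n,\qquad
w_\delta(\omega)\ge-\frac{8\eta^2|\omega|}{\delta^3}-3C_1\sqrt n .
\end{equation}
Take a $(-\eta)$-tight path $\omega_-$ from $i$ to $I_N$, and an $\eta$-tight path $\omega_+$ from $I_0$ to $k$. Their lengths are at least $N/2$ and differ by at most $2n$. Moreover, $0\le g'(\delta)\le1/n$ and $\eta\ge C_2\sqrt n$. The first inequality in \eqref{eq:two} yields
\[
j(\omega_+)-j(\omega_-)\ge C_2/2-4C_1/C_2-2\ge3 .
\]
By Lemma \ref{lem:cross} the paths meet. Follow $\omega_-$ from $i$ to a common vertex, and then $\omega_+$ to $k$. The second inequality in \eqref{eq:two} gives $G(i,k)\ge-16C_2^2\delta^3/N-6C_1\sqrt n$.
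\end{proof}

\begin{theorem}\label{thm:disp}
Let $\varepsilon>0$ and let Assumption \ref{as} hold. For large $n$ and each integer $L\ge Ca^2$:
\begin{enumerate}
\item[(i)] from every initial state, $\PP\big(\Delta(R_{nL})\le C\sigma\sqrt n\,(1+a^3/L)\big)\ge1-\varepsilon$;
\item[(ii)] if all users first arrive at time $0$ and $L\le ca^3$, then $\PP\big(\Delta(R_{nL})\ge c\sigma\sqrt n\,a^3/L\big)\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Markov property it suffices to treat $L\le a^3$. Put $N=n(L-1)$, so that $\delta^3/N\asymp\sqrt n\,a^3/L$. The $i$th coordinate of $R_{nL}$, minus $iT/n$, equals $\max(y_i,-iT/n)$, where
\[
y_i=\sigma\big(\bar h(N+i)-\bar h(N+n)\big)-(n-i)(1/n+\sigma/\delta).
\]
The last term is at most $2\sigma\sqrt n$ in absolute value when $n$ is large. Part (i) now follows from \eqref{eq:lpp} and Proposition \ref{prop:G}(a).

In (ii), $h(i)=\xi_1+\cdots+\xi_i$ for $i\in I_0$. By Kolmogorov's inequality, these sums are bounded in absolute value by $C\sqrt n$ with probability at least $1-\varepsilon/2$. In that case $\bar h(1)\ge-C\sqrt n$ and $\bar h(i)\le C\sqrt n-i\delta/n$ on $I_0$. Intersect this event with that of Proposition \ref{prop:G} for $\varepsilon/2$. By (b), some $k'\in I_N$ has $\bar h(k')\ge-C\sqrt n$.

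Since $g'(\delta)=(1-a^{-2})/n$, there is a $k\in I_N$ with $k-N\ge n/4$ for which the fractional part of $g'(\delta)k$ lies in $[3/8,7/8]$. In \eqref{eq:lpp}, use (c) for $i\le n/4$ and (a) for $i>n/4$. As $\delta^3/N\le\delta$, we get $\bar h(k)\le C\sqrt n-2^{-10}\delta^3/N$.

For $L\le ca^3$ it follows that $y_{k'-N}-y_{k-N}\ge2u$, where $u=2^{-12}\sigma\delta^3/N\le T/4$. So either $y_{k'-N}\ge u$, or $y_{k-N}\le-u$. Since $(k-N)T/n\ge u$, both alternatives give $\Delta(R_{nL})\ge u$.
\end{proof}

\section{The Mixing Time}\label{sec:mix}

For a stationary law $\pi$, let
\[
d(L)=\sup_{r\in\mathcal S}\big\|\PP_r(R_{nL}\in\cdot)-\pi\big\|_{TV}
\]
be the worst-case total variation distance after $L$ rounds. The following is our main result.

\begin{theorem}\label{thm:mix}
For each $K\ge1$ and $\varepsilon>0$ there are positive constants $a_0,c,C$ with the following property. Under Assumption \ref{as}, for large $n$, the stationary law is unique and
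\[
d(L)\ge1-\varepsilon\quad\text{for }L\le ca^3,\qquad
d(L)\le Ce^{-cL/a^3}\quad\text{for all }L\ge0 .
\]
\end{theorem}

\begin{proof}
We show that $O(N_*)$ services erase the initial state with probability bounded away from zero. Put $N=\lfloor N_*\rfloor$ and $N'=\lceil JN_*\rceil$, where $J$ is a large constant to be chosen. The windows $I_0$, $I_N$, $I_{N+N'}$ and $I_{2N+N'}$ delimit three blocks. Let
\[
X=\max\{G(i,k):i\in I_N,\ k\in I_{N+N'}\},\qquad \tau(x)=\PP(X\ge x).
\]

Suppose first that service is exponential. By \eqref{eq:lpp} for $H$ and by \eqref{eq:rough}, $X$ is within $C\sqrt n$ of $H(N+N')-H(N)-g(\delta)N'$ in $L^4$. Since $vN'\asymp Jn$, Lemma \ref{lem:fluct} shows that $Y=(X-EX)/\sqrt{Jn}$ has $EY^2\ge c$ and $EY^4\le C$ for all large $J$. H\"older's inequality gives $EY^+=EY^-\ge c$. The Paley--Zygmund inequality then provides $c_0\in(0,1)$, independent of $J$, such that $\PP(Y\ge c_0)\ge c_0$ and $\PP(Y\le-c_0)\ge c_0$. By Lemma \ref{lem:kmt}, in either case of Assumption \ref{as},
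\begin{equation}\label{eq:anti}
\tau(x)(1-\tau(x))\ge c_1:=c_0/4\quad\text{on an interval of length }c_0\sqrt{Jn},
\end{equation}
for each large $J$ and all large $n$.

Next, Proposition \ref{prop:G}(a) provides $C_3$, also independent of $J$, with the following property. With probability at least $1-c_1/4$, all values of $G$ across the first block and across the third block lie in $[-C_3\sqrt n,C_3\sqrt n]$. Put $\ell=4C_3\sqrt n$. Choose $J$ so large that the interval in \eqref{eq:anti} contains more than $2/c_1$ disjoint intervals of length $\ell$. One of them, $[x,x+\ell]$, has $\tau(x)-\tau(x+\ell)\le c_1/2$. Hence
\[
\tau(x+\ell)-\tau(x)^2\ge c_1/2 .
\]

The van den Berg--Kesten inequality \cite{BK,AGH} states that, under a product measure, the probability that two events are witnessed by disjoint sets of coordinates is at most the product of their probabilities. So the probability that two vertex-disjoint paths across the middle block both have weight at least $x$ is at most $\tau(x)^2$. With probability at least $c_1/4$, therefore, there are no two such paths, $X\ge x+\ell$, and the bounds in the outer blocks hold.

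Consider this event. For $i\in I_0$ and $k\in I_{2N+N'}$ we have $G(i,k)\ge X-2C_3\sqrt n$. An optimal path from $i$ to $k$ collects at most $2C_3\sqrt n$ in the outer blocks, so its middle part has weight at least $X-\ell\ge x$. Any two of these optimal paths must then meet. Exchanging their tails at a common vertex gives
\[
G(i,k)+G(i',k')\le G(i,k')+G(i',k),
\]
and by symmetry equality holds. Thus $G(i,k)$ is a function of $i$ plus a function of $k$. By \eqref{eq:lpp}, the initial state affects $h$ on $I_{2N+N'}$ only through an additive constant. So $R_{N_1}$ is the same for all initial states, where $N_1=2N+N'+n\le(J+4)N_*$.

Successive stretches of $N_1$ service times are independent. It follows that $\pi$ is unique and that $d(L)\le(1-c_1/4)^{\lfloor nL/N_1\rfloor}$, which is the upper bound.

For the lower bound, apply Theorem \ref{thm:disp} with $\varepsilon/2$. Part (i), started from $\pi$, gives $\pi(\Delta\le C\sigma\sqrt n)\ge1-\varepsilon/2$. Take $L=\lfloor c'a^3\rfloor$, with $c'$ small and then $a_0$ large. By part (ii), the chain started in synchrony has $\Delta(R_{nL})>C\sigma\sqrt n$ with probability at least $1-\varepsilon/2$. Hence $d(L)\ge1-\varepsilon$, and $d$ is non-increasing.
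\end{proof}

The upper bound is a pathwise statement. Copies of the queue that are fed the same service times reach exactly the same state, whatever their initial states, after $O(a^3)$ rounds on average. This is why no density is required of the service distribution.

\section{The Rate of Convergence under Exponential Service}\label{sec:gap}

Theorem \ref{thm:mix} leaves open the possibility that the slow convergence is only a transient caused by extreme initial states. For exponential service we rule this out.

\begin{theorem}\label{thm:gap}
Under Assumption \ref{as}(i), for large $n$, the transition operator of $(R_k)$ has a continuous eigenfunction with eigenvalue $\mu\ne1$ such that $|\mu|^n\ge e^{-C/a^3}$. Consequently
\[
\tfrac12e^{-CL/a^3}\le d(L)\le Ce^{-cL/a^3}\qquad\text{for all }L\ge0 .
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:bethe} to roots whose sum is zero. Let $z_0\in(0,1)$ solve $n/z-1/(1-z)=T$. The other zeros of $f'$ are $0$ and a real number larger than $1$. The equation gives $(n/T)(1-1/\delta)<z_0<n/T$. Hence $z_0\asymp1$ and $b:=1-z_0\asymp a/\sqrt n$. Write $z=z_0+\zeta/\sqrt n$. For bounded $\zeta$,
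\begin{equation}\label{eq:local}
\log\frac{f(z)}{f(z_0)}=-\frac{\kappa\zeta^2}2+O(1/a),\qquad \kappa=\frac1{z_0^2}+\frac1{nb^2}\asymp1 .
\end{equation}
On the whole line $\zeta=\mathrm iy$, $y\in\mathbb R$,
\begin{equation}\label{eq:line}
\Big|\frac{f(z_0)}{f(z)}\Big|\le\Big(1+\frac{y^2}n\Big)^{-n/2}\le\frac{C}{(1+|y|)^8},\qquad |\arg f(z)|\le\frac{C|y|^3}a .
\end{equation}
The second bound uses $|\arctan t-t|\le|t|^3/3$ and the equation for $z_0$.

Take $B=-e^sf(z_0)$ with $0\le s\le16$. By \eqref{eq:line}, $1-B/f$ has real part at least $1/2$ on the line. Let $\ell(y)$ be its principal logarithm there. In the half-plane $\operatorname{Re}z<z_0$, the function $1-B/f$ has one pole, of order $n$, and is $1+O(|z|^{-n-1})$ at infinity for fixed $n$. It therefore has exactly $n$ zeros in the half-plane, and they are simple. As in \eqref{eq:lagr}, the sum of $\psi$ over these zeros is
\begin{equation}\label{eq:sum}
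-\frac1{2\pi\sqrt n}\int_{\mathbb R}\psi'(z_0+\mathrm iy/\sqrt n)\,\ell(y)\,dy,
\end{equation}
whenever $\psi$ is analytic on the closed half-plane, $\psi(0)=0$ and $\psi'$ is bounded.

By \eqref{eq:local} and Rouch\'e's theorem, $f(z)=B$ has non-real roots $z_\pm$, continuous in $s$, with
\[
\zeta_\pm=\pm\sqrt{2/\kappa}\,\sqrt{-s-\mathrm i\pi}+O(1/a).
\]
Here the square root has positive real part. Among the $n$ zeros in the half-plane, replace $z_-$ and $\bar z_-$ by $z_+$ and $\bar z_+$. The sum $\theta(s)$ of the resulting distinct roots is real and continuous in $s$. By \eqref{eq:local}--\eqref{eq:sum}, as $a\to\infty$,
\[
\sqrt{n\kappa/2}\;\theta(s)=-\frac1{2\pi}\int_{\mathbb R}\log(1+e^{s-y^2})\,dy+4\operatorname{Re}\sqrt{-s-\mathrm i\pi}+o(1).
\]
At $s=0$ the first term exceeds $-1$ and the second exceeds $5$. At $s=16$ the first is less than $-128/(3\pi)$ and the second is at most $\pi/2$. So we can fix $s$ with $\theta(s)=0$.

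For these roots, Lemma \ref{lem:bethe} gives $n\log|\mu|=\operatorname{Re}\sum_j\psi(z_j)$, where $\psi(z)=-\log(1-z)-z/b$. On the line,
\[
\psi'(z)/\sqrt n=\mathrm iy/(nb^2)+O(y^2/a^3).
\]
The real part of $\ell$ is even. By \eqref{eq:line}, $\int y^2|\ell|\,dy\le C$ and $\int|y\operatorname{Im}\ell|\,dy\le C/a$. Since $nb^2\asymp a^2$, the quantity \eqref{eq:sum} is $O(a^{-3})$. For bounded $\zeta$ we have $\psi(z)-\psi(z_0)=\zeta^2/(2nb^2)+O(a^{-3})$, while $\zeta_+^2-\zeta_-^2=O(1/a)$. So the replacement of two roots also changes the sum by $O(a^{-3})$. This proves $|\mu|^n\ge e^{-C/a^3}$.

Since $\theta=0$, Lemma \ref{lem:bethe} says that $\Phi$ is an eigenfunction with eigenvalue $\mu$. It is a linear combination, with non-zero coefficients, of exponentials with distinct non-zero exponent vectors. It is therefore not constant on $\mathcal S$. By Theorem \ref{thm:mix}, this forces $\mu\ne1$, and so $\Phi$ has stationary mean zero. Starting from a point where $|\Phi|$ is largest gives $|\mu|^{nL}\le2d(L)$.
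\end{proof}

In steady state, the statistic $\Phi(R_k)$ has autocorrelation $\mu^{nL}$ at a lag of $L$ rounds. Thus, with exponential service and a fixed server load below one, the absent users are randomly scattered at every departure epoch, yet successive scatterings remain correlated for a number of rounds of order $n^{3/2}$.

\end{document}
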